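\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[The critical control exponent]{The critical control exponent in the optimal control of a chemotaxis-consumption model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the control exponent can be lowered in the bilinear optimal control of the chemotaxis-consumption model
$$\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c},$$
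with $s\ge1$ and Neumann conditions in a smooth bounded domain of $\R^3$. The cost tracks $u$ in $L^{5s/3}$ and $v$ in $L^2$, and penalizes $f$ in $L^q$. Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho obtained optimal controls for $q>5/2$. We show that the critical exponent is $q=2$.

For $1<q\le2$ we construct continuous targets for which the infimum is approached by strong solutions but is not attained, even by very weak ones. The construction applies to smooth data with positive signal, no cells in some ball of $\Omega_c$, and a regular uncontrolled evolution; when $(s,q)=(1,2)$ it requires cell-free data. For $q>2$ and all targets, an optimal control exists among generalized solutions and, if $s\ge2$, also among distributional solutions. For $2<q<5/2$, a cell-free example shows that the optimal signal can be unbounded, so the solution class used for $q>5/2$ has to be enlarged.
\end{abstract}

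\maketitle

\section{Introduction}

This paper concerns the existence of optimal controls for cells which move towards a chemical signal and consume it. Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$ and outer normal $\eta$, let $\Omega_c\subset\Omega$ be open and nonempty, and put $Q=(0,T)\times\Omega$ and $Q_c=(0,T)\times\Omega_c$. The cell density $u$ and the signal $v$ solve
\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_t v-\Delta v=-u^sv+fv\quad\mbox{in }Q,\\[4pt]
\partial_\eta u|_\Gamma=\partial_\eta v|_\Gamma=0,\quad u(0)=u^0,\quad v(0)=v^0.
\end{array}\right.
\end{equation}
Here $s\ge1$, and the control $f:Q_c\to\R$ is extended by zero. We write $p=5s/3$. Given $q\in(1,\infty)$, weights $\gamma_u,\gamma_v,\gamma_f>0$ and targets $(u_d,v_d)\in L^p(Q)\times L^2(Q)$, the cost is
\begin{equation}\label{J}
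J(u,v,f)=\frac{\gamma_u}{p}\|u-u_d\|_{L^p(Q)}^p+\frac{\gamma_v}{2}\|v-v_d\|_{L^2(Q)}^2+\frac{\gamma_f}{q}\|f\|_{L^q(Q)}^q.
\end{equation}

For the uncontrolled model, global weak solutions were constructed in \cite{TW} for $s=1$ in convex domains, and in \cite{CG} for all $s\ge1$ without convexity. Recently Shi, Wang and Yang \cite{SWY} proved that, for $s=1$, smooth compatible data of any size produce global classical solutions.

Optimal control problems for consumption models in three dimensions were treated in \cite{LV,GCstrong} by means of regularity criteria. Our starting point is the work of Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GC}, which needs no such criterion. For $q>5/2$ they construct weak solutions of \eqref{P} that have a bounded signal and satisfy an energy inequality. They then minimize \eqref{J} over such solutions under the constraint $\|f\|_{L^q}\le M$, with the constant of the energy inequality fixed by $M$.

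The number $5/2$ is the scaling exponent $(N+2)/2$ for potentials of the heat equation in dimension $N=3$. The related results known to us stay at or above this scaling. Controls in $L^{2+\varepsilon}$ are used in \cite{BGPR} for a planar logistic model. For a three-dimensional chemo-repulsion model, \cite{GMRV} obtains weak solutions for $f\in L^{5/2}(Q_c)$, and optimal controls in $L^{5/2}(0,T;L^{5/2+\varepsilon}(\Omega_c))$ when the admissible set is nonempty. On the other hand, a quadratic control cost is the usual choice in computations \cite{GPRT}, and for additive controls of semilinear equations it can be used without pointwise constraints \cite{CW}.

Our objective is to find the exact range of $q$ in which \eqref{J} can always be minimized. The answer is $q>2$, which is not the range suggested by scaling. The reason is that the tracking term bounds $v$ in $L^2(Q)$. If $q>2$, the product $fv$ is then equi-integrable along minimizing sequences. If $q<2$, many small peaks of $f$ can inject a fixed amount of signal, in vanishing time and at vanishing cost. If $q=2$, injection has a price, because
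\begin{equation}\label{amgm}
\frac{\gamma_v}{2}v^2+\frac{\gamma_f}{2}f^2\ge\kappa fv,\qquad \kappa:=\sqrt{\gamma_v\gamma_f}.
\end{equation}
Equality forces $f$ to be proportional to $v$, which leads to the Fujita equation $\partial_tV-\Delta V=V^2$. Using solutions just below its blow-up threshold, we show that the price is exactly $\kappa$ per unit of signal. This exact value lets us compute the infimum and prove that it is not attained.

Several ideas come from earlier work. Taking estimates from the cost when the state equation does not supply them goes back to Lions \cite{Lions}; see \cite{AQ} for essentially optimal growth conditions with additive controls. Solutions of the Fujita equation that emerge from zero were found in \cite{HW}, and its threshold solutions were studied in \cite{Kaw}. We use the universal bound of \cite{PQS}. Our generalized solutions follow Winkler's device of combining a supersolution inequality with conservation of mass \cite{Wi}, applied to a coupled quantity as in \cite{LW}. The compactness argument for $\nabla v$ belongs to the $L^1$ theory of \cite{BM}.

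\subsection{Main results}

We always take initial data covered by \cite{GC}:
\begin{equation}\label{data}
0\le u^0\in L^{r}(\Omega),\qquad 0\le v^0\in W^{2-2/q_0,q_0}(\Omega)\subset L^\infty(\Omega),
\end{equation}
for some $r>1$ with $r\ge s$ and some $q_0\in(5/2,3)$. We denote the Neumann heat semigroup by $e^{t\Delta}$ and put $\mathcal T=\{\varphi\in C^1(\overline Q):\varphi(T)=0\}$.

\begin{definition}[\bf Admissible sets]\label{def}
The set $S^0_{ad}$ consists of the triples $(u,v,f)\in L^p(Q)\times L^2(Q)\times L^q(Q_c)$ with $u,v\ge0$ and $u^sv,\,fv\in L^1(Q)$ such that, for a.e.\ $t$,
\begin{equation}\label{mild}
v(t)=e^{t\Delta}v^0+\int_0^te^{(t-r)\Delta}[(f-u^s)v](r)\,dr,\qquad\int_\Omega u(t)=\int_\Omega u^0.
\end{equation}
We distinguish three subsets of $S^0_{ad}$.
\begin{enumerate}[(a)]
\item \emph{Strong solutions}: $f$ is bounded, $u,v\in W^{2,1}_r(Q)$ for all $r<\infty$, and \eqref{P} holds a.e.
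\item \emph{Distributional solutions}, $S^d_{ad}$: $u\nabla v\in L^1(Q)$ and
$$\int_Qu(\partial_t\varphi+\Delta\varphi)+\int_Qu\nabla v\cdot\nabla\varphi+\int_\Omega u^0\varphi(0)=0$$
for all $\varphi\in\mathcal T\cap C^2(\overline Q)$ with $\partial_\eta\varphi|_\Gamma=0$.
\item \emph{Generalized solutions}, $S^g_{ad}$: the sum $y=u+v$ satisfies $\min(y,k)\in L^2(0,T;H^1(\Omega))$ for all $k>0$, and
\begin{equation}\label{super}
\begin{split}
-\int_Q\beta(y)\partial_t\varphi&-\int_\Omega\beta(u^0+v^0)\varphi(0)\\
&+\int_Q(\nabla y-u\nabla v)\cdot\nabla(\beta'(y)\varphi)\ge\int_Q(f-u^s)v\,\beta'(y)\varphi
\end{split}
\end{equation}
for all $0\le\varphi\in\mathcal T$ and all concave $\beta\in C^2([0,\infty))$ which are constant for large arguments.
\end{enumerate}
\end{definition}

The set $S^0_{ad}$ retains nothing of the cell equation except the mass, so it contains all the solution classes of interest here. Strong solutions belong to $S^d_{ad}\cap S^g_{ad}$, and so do the weak solutions with energy inequality of \cite{GC}. Conversely, a generalized solution with $u|\nabla v|^2\in L^1(Q)$ is distributional. These facts are proved in Lemma \ref{consistent}.

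Our main example uses the following hypothesis:
\begin{equation}\label{H}
\left\{\begin{array}{l}
u^0,v^0\in C^3(\overline\Omega),\quad \partial_\eta u^0|_\Gamma=\partial_\eta v^0|_\Gamma=0,\quad u^0\ge0,\quad \min_{\overline\Omega}v^0>0,\\[2pt]
u^0\mbox{ vanishes in some ball contained in }\Omega_c,\\[2pt]
\mbox{problem \eqref{P} with $f=0$ has a strong solution on }[0,T].
\end{array}\right.
\end{equation}
The last line follows from the first if $s=1$, by \cite[Theorem 1.1]{SWY}. For any $s$ and $v^0$, it also holds if $\|u^0\|_{L^\infty}$ is small, by Lemma \ref{stab} applied around $(0,e^{t\Delta}v^0)$.

\begin{theorem}[\bf Nonexistence for $q\le2$]\label{T1}
Let $1<q\le2$ and $M>0$, and assume \eqref{H}. If $(s,q)=(1,2)$, assume also that $u^0\equiv0$. There exist targets $u_d,v_d\in C(\overline Q)$, a nonzero function $0\le\psi\in C_c^\infty(\Omega_c)$, and a strong solution $(u_*,v_*,f_*)$ with the different initial data $(u^0,v^0+\psi)$, such that the number
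$$J_0=0\quad\mbox{if }q<2,\qquad J_0=J(u_*,v_*,f_*)+\kappa\int_\Omega\psi\quad\mbox{if }q=2$$
has the following properties.
\begin{enumerate}[(i)]
\item There is $c>0$ such that every $(u,v,f)\in S^0_{ad}$ satisfies
$$J(u,v,f)\ge J_0+c\int_Qt\,|v-v_*|^2>J_0.$$
\item There are strong solutions $(u_n,v_n,f_n)$ of \eqref{P} with $f_n\ge0$, $\|f_n\|_{L^q}\le M$ and $J(u_n,v_n,f_n)\to J_0$.
\end{enumerate}
Hence $J$ has no minimum on any subset of $S^0_{ad}$ containing the strong solutions with $\|f\|_{L^q}\le M$.
\end{theorem}

No such example exists for larger exponents.

\begin{theorem}[\bf Existence for $q>2$]\label{T2}
Let $q>2$, assume \eqref{data}, and let $\mathcal F\subset L^q(Q_c)$ be closed and convex with $0\in\mathcal F$. For all targets, $J$ attains its minimum on $\{(u,v,f)\in S^g_{ad}:f\in\mathcal F\}$. If $s\ge2$, it also attains its minimum on $\{(u,v,f)\in S^d_{ad}:f\in\mathcal F\}$.
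\end{theorem}

\begin{corollary}[\bf The critical exponent]
Let $s\ge1$ and $q>1$. The functional $J$ has a minimum on $S^g_{ad}$ for all data \eqref{data} and all targets if and only if $q>2$. For $s\ge2$ the same holds for $S^d_{ad}$. Both statements remain true under a constraint $\|f\|_{L^q}\le M$ with $M>0$.
\end{corollary}

The last result shows that, below $5/2$, one has to admit unbounded signals.

\begin{theorem}[\bf An unbounded optimal signal]\label{T3}
Let $2<q<5/2$, $M>0$, $u^0\equiv0$, $v^0\equiv1$ and $u_d=0$. There is $v_d\in L^2(Q)$ for which $J$ has a unique minimizer $(0,v_*,f_*)$ on $S^0_{ad}$, and $v_*\notin L^\infty(Q)$. Its cost is the infimum of $J$ over the strong solutions with $\|f\|_{L^q}\le M$.
\end{theorem}

\begin{remark}
By Theorems \ref{T1} and \ref{T3}, the existence of optimal controls in \cite[Theorem 1.5]{GC} extends to no $q\in(1,5/2)$ within a class of bounded signals, unless one discards some strong solutions with $\|f\|_{L^q}\le M$. The compactness behind Theorem \ref{T2} does not use the coupled energy inequality, which is central in \cite{GC}.
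\end{remark}

\begin{remark}
We do not know whether Theorem \ref{T1} holds for strictly positive $u^0$, or for $u^0\not\equiv0$ when $(s,q)=(1,2)$. We also leave open whether $J$ always has a minimum on $S^d_{ad}$ when $s<2$ and $2<q\le5/2$, and whether bounded signals suffice when $q=5/2$.
\end{remark}

Section \ref{S2} collects auxiliary facts. Section \ref{S3} constructs the concentrating sources. Theorems \ref{T1} and \ref{T3} are proved in Section \ref{S4}, and Theorem \ref{T2} in Section \ref{S5}.

\section{Preliminary results}\label{S2}

For $0<t\le T$, the Neumann heat kernel satisfies the classical bound
$$N_t(x,z)+\sqrt t\,|\nabla_xN_t(x,z)|\le Ct^{-3/2}e^{-|x-z|^2/(Ct)}.$$
Moreover $N_t(x,z)\ge ct^{-3/2}$ if $t$ is small and $|x-z|\le4\sqrt t$; see for instance \cite[Lemma 2.2]{SWY}. In particular,
\begin{equation}\label{smooth}
\|e^{t\Delta}F_0\|_{C^1}+\|e^{t\Delta}\nabla\cdot F\|_{L^\infty}\le Ct^{-3/4}\big(\|F_0\|_{L^6}+\|F\|_{L^6}\big).
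\end{equation}

\begin{lemma}\label{L1}
The maps $h\mapsto\int_0^te^{(t-r)\Delta}h\,dr$ and $F\mapsto\int_0^te^{(t-r)\Delta}\nabla\cdot F\,dr$ are compact in $L^1(Q)$. If $h\in L^1(Q)$, the function $v=e^{t\Delta}v^0+\int_0^te^{(t-r)\Delta}h\,dr$ belongs to $C([0,T];L^1)\cap L^1(0,T;W^{1,1})$, and
\begin{equation}\label{convex}
\int_\Omega\Phi(v(T))+\int_Q\Phi''(v)|\nabla v|^2\le\int_\Omega\Phi(v^0)+\int_Qh\,\Phi'(v)
\end{equation}
for every convex $\Phi\in C^2(\R)$ with bounded derivative.
\end{lemma}

\begin{proof}[\bf Proof]
Cutting off the region $t-r<\varepsilon$ smoothly changes the two operators by $O(\sqrt\varepsilon)$ in norm and makes their kernels continuous. Hence they are compact. The kernel bounds also give the regularity of $v$, with continuous dependence on $h\in L^1(Q)$. For smooth $h$, \eqref{convex} is an equality. The general case follows by approximation and Fatou's lemma.
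\end{proof}

Thus $\nabla v$ is square integrable on each set $\{v\le k\}$, and all terms of \eqref{super} make sense.

\begin{lemma}[\bf Chain rule]\label{chain}
Let $0\le y\in L^1(0,T;W^{1,1})$, $0\le y^0\in L^1(\Omega)$ and $H,h\in L^1(Q)$, with $E:=(|\nabla y|^2+|H|^2)/(1+y)\in L^1(Q)$. Suppose that
\begin{equation}\label{ren}
-\int_Q\beta(y)\partial_t\varphi-\int_\Omega\beta(y^0)\varphi(0)+\int_QH\cdot\nabla(\beta'(y)\varphi)=\int_Qh\beta'(y)\varphi\quad\forall\varphi\in\mathcal T
\end{equation}
holds for $\beta(y)=y$. Then it holds for all $\beta\in C^2([0,\infty))$ with $\beta'$ and $(1+y)\beta''$ bounded.
\end{lemma}

\begin{proof}[\bf Proof]
Localize $\varphi$ by a partition of unity. Near $\Gamma$, flatten the boundary by a shear, which preserves volume and the form of \eqref{ren}. Then reflect the normal component of the flux oddly and everything else evenly. This reduces the claim to a Lipschitz test function with compact support in $x$.

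The spatial mollifications satisfy $\partial_ty_\varepsilon=\nabla\cdot H_\varepsilon+h_\varepsilon$, so \eqref{ren} holds for them. Jensen's inequality gives
$$|\beta''(y_\varepsilon)H_\varepsilon\cdot\nabla y_\varepsilon|\le C\frac{|\nabla y_\varepsilon|^2+|H_\varepsilon|^2}{1+y_\varepsilon}\le CE_\varepsilon.$$
Since $E_\varepsilon\to E$ in $L^1$, this term converges by Vitali's theorem. The other terms converge directly.
\end{proof}

We shall generate controls from the auxiliary system
\begin{equation}\label{Ps}
\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\qquad\partial_tv-\Delta v=-u^sv+\sigma,
\end{equation}
with Neumann conditions, a bounded source $\sigma\ge0$, and data as in the first line of \eqref{H}. By \eqref{smooth}, the usual contraction argument gives a unique local nonnegative solution. It continues as long as $\|u\|_{L^\infty}+\|v\|_{C^1}$ stays bounded, and it is strong by maximal regularity. By comparison,
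\begin{equation}\label{lower}
v(t)\ge e^{-K^st}e^{t\Delta}v(0)\qquad\mbox{as long as }u\le K.
\end{equation}
If $\sigma$ vanishes outside $Q_c$, then $(u,v)$ solves \eqref{P} with the bounded control $f=\sigma/v$.

\begin{lemma}[\bf Stability]\label{stab}
Let $(\bar u,\bar v)$ be a strong solution of \eqref{Ps} on $[0,T]$ with source $\bar\sigma$. Let $(u,w)$, with $u\ge0$ and $w(0)=\bar v(0)$, solve
$$\partial_tu-\Delta u=-\nabla\cdot(u\nabla w+F),\qquad\partial_tw-\Delta w=-u^sw+\bar\sigma+F_0$$
with no-flux conditions in $Q_1=(0,t_1)\times\Omega\subset Q$. If $\mathcal E(t):=\|u-\bar u\|_{L^\infty}+\|w-\bar v\|_{C^1}\le1$ on $[0,t_1]$, then
$$\sup_{[0,t_1]}\mathcal E\le C\big(\mathcal E(0)+\|F\|_{L^6(Q_1)}+\|F_0\|_{L^6(Q_1)}\big),$$
where $C$ depends only on $\Omega,T,s$ and $(\bar u,\bar v)$.
\end{lemma}

\begin{proof}[\bf Proof]
Duhamel's formula and \eqref{smooth} give
$$\mathcal E(t)\le\mathcal E(0)+C\int_0^t(t-r)^{-3/4}\big(\mathcal E+\|F\|_{L^6}+\|F_0\|_{L^6}\big)dr.$$
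As $t^{-3/4}\in L^{6/5}(0,T)$, H\"older's inequality and Gronwall's lemma for $\mathcal E^6$ conclude the proof.
\end{proof}

Under \eqref{H}, we fix concentric balls $B_1\Subset B_2\Subset B_3\Subset B_4\Subset\Omega_c$ with $u^0=0$ in $B_4$. We also fix $\zeta\in C_c^\infty(B_3;[0,1])$ with $\zeta=1$ on $B_2$. The first estimate below allows an arbitrarily large drift inside $B_3$.

\begin{lemma}[\bf Slow filling of a vacuum]\label{vac}
Let $(u,v)$ be a strong solution of \eqref{Ps} on $[0,t_1]\subset[0,T]$ with $u(0)=u^0$ and $u\le K$. If $|\nabla v|\le K$ in $B_4\setminus B_3$, then $\|u(t)\|_{L^6(B_3)}\le C_kt^k$ for all $k\in\mathbb N$. If $|\nabla v|\le K$ in $B_4$, then also $u(t)\le C_kt^k$ in $B_2$. The constants depend only on $k,K,T,\Omega$ and the balls.
\end{lemma}

\begin{proof}[\bf Proof]
Take $\chi_0,\dots,\chi_{6k}\in C_c^\infty(B_4;[0,1])$, all equal to $1$ on $B_3$, with $\chi_{j-1}=1$ on the support of $\chi_j$. Then
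$$\frac{d}{dt}\int_\Omega\chi_ju=\int_\Omega u(\Delta\chi_j+\nabla v\cdot\nabla\chi_j)\le C\int_\Omega\chi_{j-1}u.$$
By induction $\int_{B_3}u(t)\le Ct^{6k}$, and $u\le K$ gives the first claim. For the second, apply \eqref{smooth} and the first claim to
$$(\partial_t-\Delta)(\zeta u)=-\nabla\cdot\big(u(\zeta\nabla v+2\nabla\zeta)\big)+u(\nabla v\cdot\nabla\zeta+\Delta\zeta),$$
whose initial value is zero.
\end{proof}

The last tool is a case of the universal bound for $\partial_tW-\Delta W=W^r$ in $\R^N$, proved in \cite{PQS} for $1<r<N(N+2)/(N-1)^2$.

\begin{lemma}[\cite{PQS}]\label{univ}
There is a constant $C_0$ such that every nonnegative classical solution of $\partial_tW-\Delta W=W^2$ in $(1,\infty)\times\R^3$ satisfies $W(t,x)\le C_0/(t-1)$.
\end{lemma}

\section{Concentrating sources}\label{S3}

Let $G_t$ be the heat kernel of $\R^3$, and write $\G\Sigma(t)=\int_0^tG_{t-r}*\Sigma(r)\,dr$. The quotient $\Sigma/\G\Sigma$ is taken to be zero where $\Sigma=0$.

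\subsection{An almost optimal peak}

In this subsection, space-time norms are over $(0,\infty)\times\R^3$ unless otherwise indicated. The next lemma produces almost equality in the integrated form of \eqref{amgm}.

\begin{lemma}\label{peak}
For each $\delta>0$ there is a nonzero bounded $\Sigma\ge0$, compactly supported in $[0,\infty)\times\R^3$, such that $V=\G\Sigma$ satisfies
$$\|V\|_{L^2}^2\le(1+\delta)\|\Sigma\|_{L^1},\qquad\|\Sigma/V\|_{L^2}^2\le(1+\delta)\|\Sigma\|_{L^1}.$$
\end{lemma}

\begin{proof}[\bf Proof]
We create a seed at finite cost and amplify it until that cost is negligible.

\step{Step 1 (The seed):}
Let $\Sigma_0$ be the indicator function of $\{|x|^2<t<1\}$, and let $V_0=\G\Sigma_0$. For $t\le1$, scaling gives $V_0(t,x)=tV_0(1,x/\sqrt t)$. Thus $V_0\ge ct$ where $\Sigma_0\ne0$, and
$$\|\Sigma_0/V_0\|_{L^2}^2\le C\int_0^1t^{-2}t^{3/2}\,dt<\infty.$$

\step{Step 2 (Amplification):}
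For $\lambda\ge0$, let $W_\lambda=\lambda V_0$ for $t\le1$, and continue it for $t>1$ as the maximal solution of $\partial_tW-\Delta W=W^2$ in $L^1\cap L^\infty(\R^3)$. Let $\Lambda$ be the set of $\lambda$ for which $W_\lambda$ is global and
$$I_\lambda:=\int_1^\infty\!\!\int_{\R^3}W_\lambda^2<\infty.$$
By comparison, $\Lambda$ is an interval containing $0$. It is bounded, because Lemma \ref{univ} gives $\lambda V_0(2,0)\le W_\lambda(2,0)\le C_0$ for $\lambda\in\Lambda$.

We claim that $\Lambda$ is open in $[0,\infty)$. For $t_0\ge1$, the function $U(t)=G_t*W_\lambda(t_0)$ satisfies
\begin{equation}\label{small}
\int_0^\infty\|U(t)\|_{L^\infty}dt\le3\|W_\lambda(t_0)\|_{L^\infty}^{1/3}\|W_\lambda(t_0)\|_{L^1}^{2/3}.
\end{equation}
Suppose the right-hand side is less than $1/2$. Then $U(t)/(1-\int_0^t\|U\|_{L^\infty})\le2U(t)$ is a global supersolution. Since $U\in L^2$, it follows that $\lambda\in\Lambda$.

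Conversely, if $\lambda\in\Lambda$, then $\|W_\lambda(t)\|_{L^1}\le\lambda\|\Sigma_0\|_{L^1}+I_\lambda$ and $\|W_\lambda(t)\|_{L^\infty}\le C_0/(t-1)$. So the right-hand side of \eqref{small} is less than $1/2$ for some large $t_0$. By continuous dependence on $[1,t_0]$, this persists for nearby $\lambda$. The claim follows, and $\Lambda=[0,\lambda^*)$ with $0<\lambda^*<\infty$.

The functions $W_\lambda$, $\lambda<\lambda^*$, are uniformly bounded: near $t=1$ by local existence, and later by Lemma \ref{univ}. Their monotone limit is therefore the solution $W_{\lambda^*}$, which is global. Since $\lambda^*\notin\Lambda$, monotone convergence gives
\begin{equation}\label{infty}
I_\lambda\to\infty\quad\mbox{as }\lambda\uparrow\lambda^*.
\end{equation}

\step{Step 3 (Truncation):}
Fix $\lambda\in(0,\lambda^*)$ and let $D_R=(1,R)\times\{|x|<R\}$. Monotone iteration gives a solution of $V^R=\lambda V_0+\G(1_{D_R}(V^R)^2)$ with $\lambda V_0\le V^R\le W_\lambda$. It increases with $R$, and its limit is $W_\lambda$ by uniqueness of bounded solutions. Hence $I^R:=\int_{D_R}(V^R)^2\to I_\lambda$.

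Take $\Sigma=\lambda\Sigma_0+1_{D_R}(V^R)^2$, so that $V=V^R$. Then $\|\Sigma\|_{L^1}\ge I^R$, while
$$\|V\|_{L^2}^2\le I_\lambda+(\lambda^*)^2\|V_0\|_{L^2(\{t<1\})}^2,\qquad\|\Sigma/V\|_{L^2}^2=I^R+\|\Sigma_0/V_0\|_{L^2}^2.$$
By \eqref{infty}, it suffices to take $\lambda$ close to $\lambda^*$ and then $R$ large.
\end{proof}

\subsection{Superposition of peaks}

Let $0\le\psi\in C_c^\infty(B_1)$ have mass $m>0$, and put $Z(t)=G_t*\psi$.

\begin{lemma}\label{many}
Let $1<q\le2$ and $\delta,A>0$. For large $n$ there are bounded sources $\Sigma_n\ge0$, supported in $[0,t_n]\times B_1$ with $t_n\to0$, such that $Z_n=\G\Sigma_n$ has the following properties.
\begin{enumerate}[(a)]
\item $\|Z_n(t)\|_{C^1}\le Ct^{-2}$ on $(0,T]$, with $C$ independent of $n$.
\item $(Z_n,\nabla Z_n)\to(Z,\nabla Z)$ uniformly on $[0,T]\times(\overline\Omega\setminus B_2)$, and on $[\varepsilon,T]\times\overline\Omega$ for each $\varepsilon>0$.
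\item If $q<2$, then $\|Z_n-Z\|_{L^2(Q)}\to0$ and $\|\Sigma_n/Z_n\|_{L^q(Q)}\to0$.
\item If $q=2$, then
$$\limsup_n\|Z_n-Z\|_{L^2(Q)}^2\le(1+\delta)^2Am,\qquad\|\Sigma_n/Z_n\|_{L^2(Q)}^2\le(1+\delta)\frac mA.$$
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof]
Take $\Sigma,V$ from Lemma \ref{peak} and put $\ell=\|\Sigma\|_{L^1}$. Define $A_n$ and $\rho_n\to0$ by
$$A_n=A\rho_n^{2-q},\qquad nA_n\rho_n\ell=m.$$
Let $X_1,X_2,\dots$ be independent random points with density $\psi/m$, and set
$$\Sigma_{n,i}=\frac{A_n}{\rho_n^4}\Sigma\Big(\frac t{\rho_n^2},\frac{x-X_i}{\rho_n}\Big),\qquad V_{n,i}=\G\Sigma_{n,i}=\frac{A_n}{\rho_n^2}V\Big(\frac t{\rho_n^2},\frac{x-X_i}{\rho_n}\Big).$$
Each $\Sigma_{n,i}$ has mass $m/n$. For large $n$, the sum $\Sigma_n=\sum_{i\le n}\Sigma_{n,i}$ has the required support.

Since $\Sigma$ is bounded with compact support, $V\le C(1+t)^{-3/2}$ and $|\nabla V|\le C(1+t)^{-2}$. Hence $Z_n\le CnA_n\rho_nt^{-3/2}$ and $|\nabla Z_n|\le CnA_n\rho_nt^{-2}$, which is (a). Also $\Sigma_n/Z_n\le\max_i\Sigma_{n,i}/V_{n,i}$, so
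$$\|\Sigma_n/Z_n\|_{L^q}^q\le n\rho_n^{5-2q}\|\Sigma/V\|_{L^q}^q=\frac m{A\ell}\,\rho_n^{2-q}\|\Sigma/V\|_{L^q}^q.$$
The last norm is finite because $\Sigma/V\in L^2$ has compact support. This proves the second parts of (c) and (d) for every position of the points.

The mean $\mathbb E\Sigma_n$ is the spatial convolution of $\psi$ with a source of unit mass concentrating at $(0,0)$. Thus $\mathbb EZ_n\le\|\psi\|_{L^\infty}$ and $\mathbb EZ_n\to Z$ for $t>0$, so $\mathbb EZ_n\to Z$ in $L^2(Q)$. By independence,
$$\mathbb E\|Z_n-\mathbb EZ_n\|_{L^2(Q)}^2\le nA_n^2\rho_n\|V\|_{L^2}^2\le(1+\delta)A_nm.$$
By Markov's inequality, $\|Z_n-\mathbb EZ_n\|_{L^2(Q)}^2\le(1+\delta)^2A_nm$ with probability at least $\delta/(1+\delta)$. The empirical measures of the $X_i$ converge to $\psi/m$ in probability, in a metric for weak convergence. We can therefore choose the points, for each large $n$, so that the last inequality holds and $\Sigma_n\rightharpoonup\delta_{t=0}\otimes\psi$ as measures.

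This gives the first parts of (c) and (d). It also gives (b): in the regions concerned, the kernels $G_{t-r}(x-z)$ and their gradients are bounded and equicontinuous in $(r,z)$ for small $r$ and $z\in\overline{B_1}$.
\end{proof}

\subsection{Coupling with the cell equation}

The peaks create very large drifts, but they disappear before a significant number of cells can reach them.

\begin{lemma}\label{couple}
Assume \eqref{H}. Let $(u_*,v_*)$ be a strong solution of \eqref{Ps} on $[0,T]$ with source $\sigma$ and data $(u^0,v^0+\psi)$, and put $Y_n=\zeta(Z_n-Z)$. For large $n$, system \eqref{Ps} with source $\sigma+\Sigma_n$ and data $(u^0,v^0)$ has a strong solution $(u_n,v_n)$ on $[0,T]$, and
$$u_n\to u_*,\qquad v_n-Y_n\to v_*\qquad\mbox{uniformly in }Q.$$
Moreover, for large $n$, $v_n\ge c>0$ in $Q$ and $v_n\ge Z_n$ on the support of $\Sigma_n$.
\end{lemma}

\begin{proof}[\bf Proof]
Put $w_n=v_n-Y_n$, so that $w_n(0)=v^0+\psi$. The pair $(u_n,w_n)$ solves the system of Lemma \ref{stab} around $(u_*,v_*)$, with $\mathcal E(0)=0$ and
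$$F=u_n\nabla Y_n,\qquad F_0=-u_n^sY_n+R_n,\qquad R_n=2\nabla\zeta\cdot\nabla(Z_n-Z)+(Z_n-Z)\Delta\zeta.$$
Consider the maximal interval on which $\mathcal E\le1$. There $u_n$ is bounded independently of $n$, and so is $\nabla v_n=\nabla w_n$ outside $B_3$. Lemma \ref{vac} gives
$$\|F(t)\|_{L^6}+\|F_0(t)\|_{L^6}\le Ct^3\|Y_n(t)\|_{C^1}+C\|R_n\|_{L^\infty(Q)}.$$
By Lemma \ref{many}(a),(b), the right-hand side tends to zero uniformly on $(0,T]$. Lemma \ref{stab} then gives $\sup\mathcal E\to0$. Each $Y_n$ belongs to $C([0,T];C^1(\overline\Omega))$, so by continuation the interval is $[0,T]$ for large $n$.

The positive lower bound follows from \eqref{lower}. Finally, on $[0,t_n]\times B_1$ we have $v_n-Z_n=w_n-Z=v^0+o(1)>0$.
\end{proof}

\section{Nonexistence of an optimal control}\label{S4}

Both lower bounds use the Lagrangian of the signal equation,
\begin{equation}\label{Lag}
\LL=\frac{\gamma_u}p|u-u_d|^p+\frac{\gamma_v}2(v-v_d)^2+\frac{\gamma_f}q|f|^q-\xi(f-u^s)v-(\partial_t\xi+\Delta\xi)v.
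\end{equation}
We choose the multiplier $\xi$ and the targets so that a reference triple minimizes $\LL$ pointwise. Its value there is denoted by $\LL_*$. We write $a=u-u_*$, $b=v-v_*$ and $g=f-f_*$, and use the elementary inequality
\begin{equation}\label{breg}
|z+h|^r-|z|^r-r|z|^{r-2}zh\ge c_r\,h^2(|z|+|h|)^{r-2},\qquad r>1.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}\

\step{Step 1 (The reference solution):}
Fix $\chi\in C_c^\infty(B_2;[0,1])$ with $\chi=1$ on $B_1$. For $0\le\psi\in C_c^\infty(B_1)$ of mass $m>0$ and for $0<\tau<T$, define
$$\sigma=0\quad\mbox{if }q<2,\qquad\sigma=\frac\kappa{\gamma_f}(v^0+\psi)^2\chi\,(1-t/\tau)_+^2\quad\mbox{if }q=2.$$
Let $(u_*,v_*)$ solve \eqref{Ps} with data $(u^0,v^0+\psi)$, and put $f_*=\sigma/v_*$. Apply Lemma \ref{stab} around the uncontrolled solution, with $w=v_*-\psi$, $F=u_*\nabla\psi$ and $F_0=\Delta\psi-u_*^s\psi+\sigma$. If $\|\psi\|_{C^2}$ and $\tau$ are small, the solution exists on $[0,T]$ and
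\begin{equation}\label{refb}
\|u_*\|_{L^\infty}+\|v_*\|_{C^1}\le K,\qquad v_*\ge c>0.
\end{equation}
Fix such a $\psi$ with $\kappa m/\gamma_f\le M^2/4$. The constants in Steps 1--3 do not depend on $\tau$, which we decrease when needed. In particular, we may assume $\|f_*\|_{L^2}^2\le M^2/4$.

For a triple in $S^0_{ad}$, we have $v\in C([0,T];L^1)$ and $v(0)=v^0\ne v_*(0)$. Thus $\int_Qtb^2>0$, which is the strict inequality in (i). If $q<2$, we take $(u_d,v_d)=(u_*,v_*)$, and (i) is immediate. Steps 2 and 3 treat $q=2$.

\step{Step 2 (The multiplier and the targets):}
Set $\xi=\gamma_ff_*/v_*=\gamma_f\sigma/v_*^2$. By Schauder theory, $v_*$ and $\xi$ belong to $C^{1,2}(\overline Q)$. The multiplier is supported in $[0,\tau]\times B_2$, and $\xi(0)=\kappa$ on $B_1$.

From \eqref{lower} and the regularity and positivity of $v^0+\psi$, we get $v_*\ge(1-C_1t)(v^0+\psi)$. Take $\tau\le1/2$ with $C_1\tau\le1/2$. Since $1-t/\tau\le(1-t/(2\tau))^2$, we obtain
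\begin{equation}\label{gap}
0\le\xi\le\kappa\Big(1-\frac t{2\tau}\Big)^2,\qquad\gamma_v-\frac{\xi^2}{\gamma_f}\ge\gamma_vt\qquad\mbox{for }0\le t\le\tau.
\end{equation}

Put $\mu=s\xi u_*^{s-1}$ if $s>1$. If $s=1$, then $u^0\equiv0$, so $u=u_*=0$ for every triple in $S^0_{ad}$; in this case we put $\mu=0$. Define the continuous targets
$$u_d=u_*+d,\quad d=\Big(\frac{\mu v_*}{\gamma_u}\Big)^{1/(p-1)},\qquad v_d=v_*-\frac{\partial_t\xi+\Delta\xi+\xi(f_*-u_*^s)}{\gamma_v}.$$

\step{Step 3 (The lower bound):}
Let $(u,v,f)\in S^0_{ad}$. Testing the equations for $v$ and $v_*$ by $\xi$ gives
$$\int_Q\LL=J(u,v,f)+\int_\Omega v^0\xi(0),\qquad\int_Q\LL_*=J(u_*,v_*,f_*)+\int_\Omega(v^0+\psi)\xi(0).$$
Therefore
\begin{equation}\label{ident}
J(u,v,f)=J_0+\int_Q(\LL-\LL_*).
\end{equation}
Let $D_1,D_2\ge0$ be the remainders of the first order Taylor expansions at $u_*$ of the convex functions $\gamma_u|u-u_d|^p/p$ and $u^s$. Our choices cancel all terms linear in $a,b,g$, and leave
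$$\LL-\LL_*=D_1+\xi vD_2+\mu ab+\frac{\gamma_v}2b^2+\frac{\gamma_f}2g^2-\xi gb.$$
Outside $[0,\tau]\times B_2$ this is at least $\gamma_vb^2/2$. Inside, minimizing in $g$ and using \eqref{gap},
\begin{equation}\label{inside}
\LL-\LL_*\ge D_1+\mu ab+\frac{\gamma_v}2tb^2.
\end{equation}

By \eqref{refb} and Lemma \ref{vac}, $u_*\le C_kt^k$ in $B_2$ for every $k$. So for small $\tau$ we have $u_*\le1$, $d\le1$ and $\mu\le Ct^2$ on $[0,\tau]\times B_2$. By \eqref{breg}, $D_1\ge ca^2(d+|a|)^{p-2}$. There are two cases.

If $|a|\le1$, then $d+|a|\le2$, so $D_1\ge cd^{p-1}a^2\ge c\mu a^2$. For small $\tau$ this gives
$$D_1+\mu ab\ge-C\mu b^2\ge-\frac{\gamma_v}4tb^2.$$

If $|a|>1$, then $a>1$, because $a\ge-u_*\ge-1$. Hence $D_1\ge ca$. Since $b\ge-v_*$, we get $D_1+\mu ab\ge(c-C\tau^2)a\ge0$.

In both cases \eqref{inside} gives $\LL-\LL_*\ge\gamma_vtb^2/4$. Together with \eqref{ident}, this proves (i). From now on $\tau$ is fixed.

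\step{Step 4 (A minimizing sequence):}
Fix $\delta\in(0,1)$ and apply Lemmas \ref{many} and \ref{couple} with $A=\kappa/\gamma_v=\gamma_f/\kappa$. Then $(u_n,v_n)$ is a strong solution of \eqref{P} with the bounded nonnegative control
$$f_n=\frac\sigma{v_n}+\frac{\Sigma_n}{v_n},\qquad0\le\frac{\Sigma_n}{v_n}\le\frac{\Sigma_n}{Z_n}.$$
If $q<2$, Lemma \ref{many}(c) gives $f_n\to0$ in $L^q(Q)$ and $v_n\to v_d$ in $L^2(Q)$. Since $u_n\to u_d$ uniformly, (ii) follows.

Let $q=2$. The functions $Y_n$ and $\Sigma_n/v_n$ are bounded in $L^2(Q)$ and tend to zero for $t>0$, so they converge weakly to zero. On the other hand, $v_n-Y_n\to v_*$ and $\sigma/v_n\to f_*$ strongly in $L^2(Q)$, the latter by dominated convergence. Expanding the squares and using Lemma \ref{many}(d),
\begin{align*}
\limsup_nJ(u_n,v_n,f_n)&\le J(u_*,v_*,f_*)+(1+\delta)^2\Big(\frac{\gamma_vA}2+\frac{\gamma_f}{2A}\Big)m\\
&=J(u_*,v_*,f_*)+(1+\delta)^2\kappa m.
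\end{align*}
Likewise $\limsup_n\|f_n\|_{L^2}^2\le\|f_*\|_{L^2}^2+2\kappa m/\gamma_f<M^2$. The targets do not depend on $\delta$. A diagonal choice with $\delta\to0$ proves (ii). \qed

\subsection{Proof of Theorem \ref{T3}}\

\step{Step 1 (A singular reference solution):}
Every admissible triple has $u=0$. We may assume $0\in\Omega_c$. Fix $\alpha\in(q,5/2)$ and a nonzero $0\le\chi\in C_c^\infty(\{|x|<1\})$. Fix also a smooth $\vartheta\ge0$ which equals $1$ on $[0,1/2]$ and vanishes on $[3/4,\infty)$. For small $\tau$, put
$$\sigma=t^{-1-\alpha/2}\chi(x/\sqrt t)^3\vartheta(t/\tau)^3,\qquad v_*=1+\int_0^te^{(t-r)\Delta}\sigma\,dr,\qquad f_*=\frac\sigma{v_*}.$$
The source vanishes outside $P=\{|x|^2<t<\tau\}\subset Q_c$. All constants below are independent of $\tau$.

We have $\|\sigma(r)\|_{L^1}\le Cr^{(1-\alpha)/2}$. Splitting the time integral at $t/2$, we find
$$\|v_*(t)-1\|_{L^1}\le Ct^{(3-\alpha)/2},\qquad\|v_*(t)-1\|_{L^\infty}\le Ct^{-\alpha/2}.$$
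Hence $\|v_*(t)-1\|_{L^2}^2\le Ct^{3/2-\alpha}$, and $v_*\in L^2(Q)$. The lower kernel bound, used for $r\in(t/4,t/2)$, gives
\begin{equation}\label{vlow}
v_*\ge ct^{-\alpha/2},\qquad0\le f_*\le C/t\qquad\mbox{in }P.
\end{equation}
So $v_*$ is unbounded. Since $\int_Pt^{-q}\le C\tau^{5/2-q}$, we also have $(0,v_*,f_*)\in S^0_{ad}$.

\step{Step 2 (Optimality):}
Set $\xi=\gamma_ff_*^{q-1}/v_*=\gamma_f\sigma^{q-1}v_*^{-q}$, which is of class $C^{1,2}$ for $t>0$. Interior Schauder estimates on cylinders of radius comparable to $\sqrt t$ give
$$\sqrt t\,|\nabla v_*|+t|D^2v_*|+t|\partial_tv_*|\le Ct^{-\alpha/2}\quad\mbox{in }P.$$
It follows that
\begin{equation}\label{xib}
\xi/t+\xi f_*+|\partial_t\xi|+|\Delta\xi|\le Ct^{\alpha/2-q}1_P.
\end{equation}
The right-hand side is in $L^2(Q)$, because $\alpha>q>2q-5/2$. We can thus define
$$v_d=v_*-\gamma_v^{-1}(\partial_t\xi+\Delta\xi+\xi f_*)\in L^2(Q).$$
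The linear terms in $\LL-\LL_*$ cancel again. By \eqref{breg} and Young's inequality,
$$\LL-\LL_*\ge\frac{\gamma_v}2b^2+cf_*^{q-2}g^2-\xi gb\ge\Big(\frac{\gamma_v}2-C\frac{f_*^q}{v_*^2}\Big)b^2.$$
By \eqref{vlow}, $f_*^q/v_*^2\le C\tau^{\alpha-q}$. So $\LL-\LL_*\ge\gamma_vb^2/4$ for small $\tau$.

Given $(0,v,f)\in S^0_{ad}$, test the equations for $v$ and $v_*$ by $\xi$ on $(t_0,T)$. Their difference contains the boundary term $\int_\Omega(b\xi)(t_0)$. By \eqref{xib}, $b\xi/t\in L^1(Q)$, so this term tends to zero along a sequence $t_0\downarrow0$. Consequently
$$J(0,v,f)\ge J(0,v_*,f_*)+\frac{\gamma_v}4\|v-v_*\|_{L^2(Q)}^2.$$
The minimizer is unique, because $v_*>0$ determines the control.

\step{Step 3 (Approximation by strong solutions):}
Replace $\sigma$ by the bounded source $\sigma_n=\omega_n\sigma$, where $\omega_n=\min(1,nt)^{1+\alpha/2}$. The corresponding signals $v_n$ increase to $v_*$. As in \eqref{vlow}, $v_n\ge c\,\omega_nt^{-\alpha/2}$ in $P$. Hence $f_n=\sigma_n/v_n\le Ct^{-1}1_P$ uniformly in $n$. For small $\tau$ this gives $\|f_n\|_{L^q}\le M$. Dominated convergence yields $J(0,v_n,f_n)\to J(0,v_*,f_*)$. \qed

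\section{Existence of an optimal control}\label{S5}

\subsection{Relations between the admissible sets}

\begin{lemma}\label{consistent}
A weak solution in the sense of \cite{GC} with $\nabla(1+u)^{s/2}$ and $u^{s/2}\nabla v$ in $L^2(Q)$ belongs to $S^d_{ad}\cap S^g_{ad}$. This applies to strong solutions and to those constructed in \cite[Theorem 1.3]{GC}. Conversely, an element of $S^g_{ad}$ with $u|\nabla v|^2\in L^1(Q)$ belongs to $S^d_{ad}$.
\end{lemma}

\begin{proof}[\bf Proof]
The weak solutions of \cite{GC} have $u\in L^p(Q)$, $\nabla u\in L^1(Q)$, $v\in L^\infty(Q)$ and $\nabla v\in L^4(Q)$, and they satisfy both equations variationally. So they belong to $S^d_{ad}$. As $s\ge1$, the additional bounds make $|\nabla u|^2/(1+u)$ and $u|\nabla v|^2$ integrable. Lemma \ref{chain}, with $y=u+v$ and $H=\nabla y-u\nabla v$, gives equality in \eqref{super}.

For the converse, use $\beta_k(y)=k\beta_1(y/k)$ in \eqref{super}, where $\beta_1(y)=y$ on $[0,1]$ and $\beta_1$ is constant on $[2,\infty)$. Then
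$$\beta_k''(y)\big(|\nabla y|^2-u\nabla v\cdot\nabla y\big)\le\tfrac14|\beta_k''(y)|u^2|\nabla v|^2\le Cu|\nabla v|^21_{\{y>k\}}.$$
Take $\varphi\ge0$ as in Definition \ref{def}(b), integrate $\nabla\beta_k(y)\cdot\nabla\varphi$ by parts, and let $k\to\infty$. After subtracting the equation for $v$, we see that the left-hand side in Definition \ref{def}(b) is nonpositive. It vanishes for the test function $T-t$, by conservation of mass. For arbitrary $\varphi$, applying the inequality to $C(T-t)\pm\varphi\ge0$ gives equality.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Under \eqref{data}, \cite[Theorem 1.3]{GC} with $f=0$ provides a weak solution as in Lemma \ref{consistent}. So both admissible sets are nonempty. The functional $J$ is coercive and weakly lower semicontinuous on the reflexive space $L^p(Q)\times L^2(Q)\times L^q(Q_c)$, and $\mathcal F$ is weakly closed. It remains to show that $S^g_{ad}$, and $S^d_{ad}$ if $s\ge2$, are sequentially weakly closed.

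Let $(u_n,v_n,f_n)$ be a sequence in one of these sets which converges weakly to $(u,v,f)$. We pass to subsequences without relabeling.

\step{Step 1 (Estimates for the signal):}
Put $h_n=(f_n-u_n^s)v_n$, $q'=q/(q-1)$ and $\theta=2/q'$. The hypothesis $q>2$ means that $\theta\in(1,2)$. In \eqref{convex}, use functions with $\Phi(0)=0$ whose derivatives are bounded approximations of $(1+v)^{\theta-1}$ from below. Fatou's lemma gives
\begin{equation}\label{est}
\begin{split}
(\theta-1)\int_Q(1+v_n)^{\theta-2}|\nabla v_n|^2&+\int_Qu_n^sv_n(1+v_n)^{\theta-1}\\
&\le C+\|f_n\|_{L^q}\|1+v_n\|_{L^2}^\theta\le C.
\end{split}
\end{equation}
Thus $\int_{\{v_n>k\}}u_n^sv_n\le Ck^{1-\theta}$. On $\{v_n\le k\}$, the functions $u_n^sv_n$ are bounded in $L^{5/3}$. Also $f_nv_n$ is bounded in $L^{2q/(q+2)}(Q)$, and this exponent exceeds $1$. So $u_n^sv_n$ and $h_n$ are equi-integrable, and $h_n\rightharpoonup h$ in $L^1(Q)$ for some $h$.

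By Lemma \ref{L1}, $v_n\to v$ in $L^1(Q)$ and a.e., and $v$ solves the heat equation with source $h$. Since $q'<2$, also $v_n\to v$ in $L^{q'}(Q)$. By \eqref{est},
\begin{equation}\label{weakgrad}
\nabla(1+v_n)^{\theta/2}\rightharpoonup\nabla(1+v)^{\theta/2}\quad\mbox{in }L^2(Q).
\end{equation}

As $\theta>1$, Lemma \ref{chain} applies to $v_n$ and to $v$. With $\beta(v)=e^{-v}$ and $\varphi=T-t$ it gives
$$\int_Q(T-t)e^{-v_n}|\nabla v_n|^2=T\int_\Omega e^{-v^0}-\int_Qe^{-v_n}-\int_Q(T-t)h_ne^{-v_n},$$
and the same identity for $(v,h)$. The right-hand sides converge, by equi-integrability and Egorov's theorem. Weak convergence and convergence of norms yield
\begin{equation}\label{stronggrad}
\sqrt{T-t}\,e^{-v_n/2}\nabla v_n\to\sqrt{T-t}\,e^{-v/2}\nabla v\quad\mbox{strongly in }L^2(Q).
\end{equation}

In both cases below we prove that $u_n\to u$ a.e. Vitali's theorem then gives $u_n^sv_n\to u^sv$ in $L^1(Q)$, while $f_nv_n\rightharpoonup fv$. So $h=(f-u^s)v$. Conservation of mass passes to the weak limit, and hence $(u,v,f)\in S^0_{ad}$.

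\step{Step 2 (Generalized solutions):}
Let the sequence lie in $S^g_{ad}$, and put $y_n=u_n+v_n$. In \eqref{super}, take nonincreasing functions $\varphi(t)$ which approach $1$ from below. This gives
$$\int_Q|\beta''(y_n)||\nabla y_n|^2\le C_\beta+\int_Q|\beta''(y_n)|\,u_n|\nabla v_n||\nabla y_n|.$$
Both $u_n$ and $v_n$ are bounded where $\beta''(y_n)\ne0$. Choosing $\beta''\le-1$ on $[0,k]$ and using Young's inequality and \eqref{est}, we bound $\min(y_n,k)$ in $L^2(0,T;H^1(\Omega))$ for every $k$.

Now fix $\beta$ and $0\le\phi\in C^1(\overline\Omega)$. By \eqref{super}, the function $t\mapsto\int_\Omega\beta(y_n)\phi$ is the sum of a nondecreasing function and a function bounded in $W^{1,1}(0,T)$. Being uniformly bounded, it is bounded in $BV(0,T)$, and so is relatively compact in $L^2(0,T)$. By linearity, the same holds when $\phi$ is any Neumann eigenfunction.

Together with the $L^2(0,T;H^1(\Omega))$ bound, this makes $\beta(y_n)$ relatively compact in $L^2(Q)$. Use the functions $\beta_k$ of Lemma \ref{consistent} and the bound $|\{y_n>k\}|\le C/k$. A diagonal argument gives $y_n\to y=u+v$ a.e. Hence $u_n\to u$ a.e., and $\min(y_n,k)\rightharpoonup\min(y,k)$ in $L^2(0,T;H^1(\Omega))$.

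We can now pass to the limit in \eqref{super}. Each term that is linear in a gradient or in $h_n$ converges, since its coefficient is bounded and converges a.e. The mixed term $\int_Q\beta''(y_n)u_n\nabla v_n\cdot\nabla y_n\,\varphi$ converges by \eqref{stronggrad}, because $\varphi\le C(T-t)$. Finally, since $\beta''\le0$, weak lower semicontinuity gives
$$\limsup_n\int_Q\beta''(y_n)|\nabla y_n|^2\varphi\le\int_Q\beta''(y)|\nabla y|^2\varphi.$$
So the limit satisfies \eqref{super}, and $(u,v,f)\in S^g_{ad}$.

\step{Step 3 (Distributional solutions for $s\ge2$):}
Let the sequence lie in $S^d_{ad}$. Write
$$u_n\nabla v_n=\frac2\theta\,U_n\nabla(1+v_n)^{\theta/2},\qquad U_n=u_n(1+v_n)^{1-\theta/2}.$$
With $\lambda=(2-\theta)/\theta\in(0,1)$, we have
$$U_n^2=\big[u_n^2(1+v_n)^\theta\big]^\lambda\,\big[u_n^2\big]^{1-\lambda}.$$
Since $u_n^2\le1+u_n^s$, the first bracket is bounded in $L^1(Q)$ by \eqref{est}, and the second is bounded in $L^{5/3}(Q)$. By H\"older's inequality, $U_n$ is bounded in $L^r(Q)$ for some $r>2$.

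In particular, $u_n\nabla v_n$ is bounded in $L^1(Q)$. The distributional equation is equivalent to
$$u_n(t)=e^{t\Delta}u^0-\int_0^te^{(t-r)\Delta}\nabla\cdot(u_n\nabla v_n)\,dr,$$
so Lemma \ref{L1} gives $u_n\to u$ in $L^1(Q)$ and a.e. Therefore $U_n\to u(1+v)^{1-\theta/2}$ strongly in $L^2(Q)$. By \eqref{weakgrad}, $u_n\nabla v_n\rightharpoonup u\nabla v$ in $L^1(Q)$. The cell equation passes to the limit, and $(u,v,f)\in S^d_{ad}$. \qed

\end{document}
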